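# Bounding the Spectral Radius of the Least-Square Transition Matrix with the Cauchy–Schwarz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A Linear Dynamical System (LDS) fitted by least squares to the principal components of a centered sequence need not be stable. Huang *et al.* proved that the fitted $n\times n$ transition matrix has spectral radius at most $\min\big(1/(1-h),\,1+\sqrt{n/(1-h)}\big)$, where $h<1$ is the squared norm of the last whitened state. We give a short proof of this theorem: each eigenvalue is a ratio of two sums, and the Cauchy–Schwarz inequality bounds the ratio. Under the same assumptions, the argument gives the stronger bound $1/\sqrt{1-h}$. When the sequence length is unrestricted, this is the best possible bound in terms of $n$ and $h$.

## 1 Introduction

Linear Dynamical Systems (LDSs) are a common model for videos and other time series. The subspace method of [Doretto *et al.*, 2003] extracts hidden states by principal component analysis and then regresses each state on its predecessor. The resulting Least-Square (LS) transition matrix can have eigenvalues outside the unit disk, in which case sequences synthesized from the model can blow up.

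Several remedies are available. [Maciejowski, 1995] pads the observability matrix with zeros, [Lacy and Bernstein, 2003] uses constrained convex optimization, and [Siddiqi *et al.*, 2007] adds linear constraints until the solution is stable. [Huang *et al.*, 2016] first asks how unstable the LS solution can be. The main theorem of that paper, its Theorem 2, bounds the spectral radius by the minimum of two quantities $b_1$ and $b_2$. Its proof diagonalizes a Gram matrix and rewrites the LS solution in the new basis. Submultiplicativity of the norm then gives $b_1$. For $b_2$, the matrix is split into two parts, and one part is estimated entry by entry. We know of no other published proof.

In this paper we estimate one eigenvalue at a time. The device is classical in linear prediction, where the orthogonality principle expresses a zero of the prediction-error polynomial of a stationary process as a correlation coefficient. This is the approach of [Vaidyanathan *et al.*, 1997], the closest antecedent of our argument; see [Pakula and Kay, 1983] for other short proofs of the same minimum-phase property. Viewing LS eigenvalues as Rayleigh quotients is also standard in dynamic mode decomposition [Drmač *et al.*, 2017]. Our observation is that, for the finite-sample estimator studied here, this device gives a single bound that implies both $b_1$ and $b_2$.

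The contributions are: i) a self-contained proof of the full theorem, in a stronger form, with no diagonalization or matrix splitting; and ii) examples showing that the stronger bound is optimal for each state dimension and each value of $h$, if arbitrarily long sequences are allowed.

Section 2 fixes the notation. Section 3 contains the entire proof of the theorem. Section 4 treats optimality, and Section 5 concludes.

## 2 Preliminaries

### 2.1 The LS Solution

Let $\mathbf y_1,\dots,\mathbf y_\tau\in\mathbb R^m$ be observations with mean $\overline{\mathbf y}$, and let $\mathbf Y'=[\mathbf y_1-\overline{\mathbf y},\dots,\mathbf y_\tau-\overline{\mathbf y}]$. Fix a state dimension $1\le n\le\operatorname{rank}\mathbf Y'$. Let $\mathbf U\mathbf S\mathbf V^{\mathrm T}$ be the singular value decomposition of $\mathbf Y'$ truncated to rank $n$, so that $\mathbf S\in\mathbb R^{n\times n}$ is invertible and $\mathbf V\in\mathbb R^{\tau\times n}$.

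Write $\mathbf 1$ for the all-ones vector. Since $\mathbf V^{\mathrm T}=\mathbf S^{-1}\mathbf U^{\mathrm T}\mathbf Y'$ and $\mathbf Y'\mathbf 1=\mathbf 0$, the orthonormal columns of $\mathbf V$ each sum to zero:

$$\mathbf V^{\mathrm T}\mathbf V=\mathbf I_n,\qquad \mathbf V^{\mathrm T}\mathbf 1=\mathbf 0. \tag{1}$$

The states are the columns of $\mathbf X=\mathbf S\mathbf V^{\mathrm T}$. Let $\mathbf X_0$ and $\mathbf X_1$ be $\mathbf X$ without its last and its first column, respectively. The minimizer of $J^2(\mathbf A)=\|\mathbf X_1-\mathbf A\mathbf X_0\|_F^2$ is

$$\mathbf A_l=\mathbf S\,(\mathbf V^{\mathrm T}\mathbf D_1\mathbf V)(\mathbf V^{\mathrm T}\mathbf D_2\mathbf V)^{-1}\,\mathbf S^{-1}, \tag{2}$$

where the $\tau\times\tau$ matrices $\mathbf D_1$ and $\mathbf D_2$ act by

$$\mathbf D_1\mathbf u=(0,u_1,\dots,u_{\tau-1})^{\mathrm T},\qquad \mathbf D_2\mathbf u=(u_1,\dots,u_{\tau-1},0)^{\mathrm T}.$$

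Corollary 1 below shows that the inverse in Eq. (2) exists.

### 2.2 Stability and the Known Bound

The spectral radius $\rho(\mathbf A)$ is the largest modulus of an eigenvalue of $\mathbf A$, and $\mathbf A$ is called *stable* if $\rho(\mathbf A)\le1$. Let $\mathbf v_i^{\mathrm T}$ be the $i$-th row of $\mathbf V$, and put $h=\mathbf v_\tau^{\mathrm T}\mathbf v_\tau$. Theorem 2 of [Huang *et al.*, 2016] states that

$$\rho(\mathbf A_l)\le\min(b_1,b_2),\qquad b_1=\frac1{1-h},\quad b_2=1+\sqrt{\frac n{1-h}}. \tag{3}$$

Below, $\|\cdot\|$ is the Euclidean norm, $^*$ is the conjugate transpose, and $\mathbf e_i$ is the $i$-th coordinate vector.

## 3 Spectral Radius Analysis

### 3.1 Invertibility

We first check that Eqs. (2) and (3) are well defined. The following statement is Theorem 1 of [Huang *et al.*, 2016]. It is a form of the familiar fact that leverages in a regression with an intercept are at most one [Hoaglin and Welsch, 1978], and it has a direct proof.

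**Theorem 1.** *For $1\le i\le\tau$, we have $\|\mathbf v_i\|^2\le 1-1/\tau$. In particular, $h<1$.*

*Proof.* By Eq. (1), $\mathbf v_i=\mathbf V^{\mathrm T}(\mathbf e_i-\mathbf 1/\tau)$ and $\mathbf V^{\mathrm T}$ does not increase lengths. Hence $\|\mathbf v_i\|^2\le\|\mathbf e_i-\mathbf 1/\tau\|^2=1-1/\tau$. □

**Corollary 1.** *If $\mathbf z\in\mathbb C^n$ is a unit vector, then so is $\mathbf u=\mathbf V\mathbf z$, and*

$$\mathbf u^*\mathbf D_2\mathbf u=\|\mathbf D_1\mathbf u\|^2\ge1-h>0. \tag{4}$$

*In particular, $\mathbf V^{\mathrm T}\mathbf D_2\mathbf V$ is positive definite, hence invertible.*

*Proof.* Eq. (1) gives $\|\mathbf u\|=1$. Both sides of the equality in Eq. (4) are therefore $1-|u_\tau|^2$, and $|u_\tau|^2=|\mathbf v_\tau^{\mathrm T}\mathbf z|^2\le h$. □

### 3.2 The Upper Bound

**Theorem 2.** *Every LS solution $\mathbf A_l$ defined in Section 2.1 satisfies*

$$\rho(\mathbf A_l)\le\frac1{\sqrt{1-h}}\le\min(b_1,b_2).$$

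*Proof.* Let $\lambda\in\mathbb C$ be an eigenvalue of $\mathbf A_l$, and let $\mathbf z^*$ be a unit left eigenvector of $\mathbf S^{-1}\mathbf A_l\mathbf S$ for $\lambda$. By Eq. (2),

$$\mathbf z^*\mathbf V^{\mathrm T}\mathbf D_1\mathbf V=\lambda\,\mathbf z^*\mathbf V^{\mathrm T}\mathbf D_2\mathbf V.$$

Multiply on the right by $\mathbf z$ and put $\mathbf u=\mathbf V\mathbf z$. The Cauchy–Schwarz inequality and Eq. (4) give

$$|\lambda|=\frac{|\mathbf u^*\mathbf D_1\mathbf u|}{\|\mathbf D_1\mathbf u\|^2}\le\frac1{\|\mathbf D_1\mathbf u\|}\le\frac1{\sqrt{1-h}}. \tag{5}$$

The last quantity is $\sqrt{b_1}$. It is at most $b_1$ because $b_1\ge1$, and it is less than $b_2=1+\sqrt{nb_1}$. □

This completes the proof of Eq. (3).

**Remark 1.** The saving comes from the cancellation in Eq. (5). Bounding the numerator by $1$ and the denominator by $1-h$ would give only $b_1$. However, both contain the same vector $\mathbf D_1\mathbf u$, so a small denominator forces a small numerator. This makes a separate argument for $b_2$ unnecessary.

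The Bound-Normalization method of [Huang *et al.*, 2016] stabilizes $\mathbf A_l$ by dividing it by $\min(b_1,b_2)$. Theorem 2 permits a milder rescaling.

**Corollary 2.** *The matrix $\sqrt{1-h}\,\mathbf A_l$ is stable, and its error $J^2$ is no larger than that of $\mathbf A_l/\min(b_1,b_2)$.*

*Proof.* Stability follows from Theorem 2. The normal equations $(\mathbf X_1-\mathbf A_l\mathbf X_0)\mathbf X_0^{\mathrm T}=\mathbf 0$ give

$$J^2(c\mathbf A_l)=J^2(\mathbf A_l)+(1-c)^2\|\mathbf A_l\mathbf X_0\|_F^2.$$

This is nonincreasing for $c\le1$, and $1/\min(b_1,b_2)\le\sqrt{1-h}\le1$. □

## 4 Optimality of the Bound

The Cauchy–Schwarz step in Eq. (5) is nearly tight when $\mathbf u$ is nearly proportional to its shift. This suggests using geometric sequences, corrected to have zero sum.

**Theorem 3.** *Fix $n\ge1$ and $h\in[0,1)$. Over all observed sequences, of all lengths, with state dimension $n$ and $\|\mathbf v_\tau\|^2=h$, the supremum of $\rho(\mathbf A_l)$ is $1/\sqrt{1-h}$.*

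*Proof.* By Theorem 2, only the lower bound remains. Any $\mathbf V$ satisfying Eq. (1) arises from data: take as observations the columns of $\operatorname{diag}(n,\dots,1)\mathbf V^{\mathrm T}$. It thus suffices to construct $\mathbf V$.

First let $n=1$. Then $\mathbf V$ is a real unit vector $\mathbf u$ with zero sum and $u_\tau^2=h$, and

$$\mathbf A_l=\frac1{1-h}\sum_{t=1}^{\tau-1}u_tu_{t+1}.$$

If $h=0$, take $\mathbf u=(2k)^{-1/2}(1,-1,\dots,1,-1,0)^{\mathrm T}\in\mathbb R^{2k+1}$. Then $|\mathbf A_l|=1-1/(2k)\to1$ as $k\to\infty$.

If $h>0$, put $q=\sqrt{1-h}\in(0,1)$ and $\mathbf g=\sqrt h\,(q^{k-1},\dots,q,1)^{\mathrm T}$, where $k\ge2$. Summing geometric series gives

$$\|\mathbf g\|^2=1-q^{2k},\qquad\sum_{t=1}^{k-1}g_tg_{t+1}=q-q^{2k-1}.$$

Let $s$ be the sum of the entries of $\mathbf g$. Choose an integer $N\ge2$ with $s^2/N\le q^{2k}$, and set

$$\mathbf p=-\frac sN\mathbf 1+\sqrt{\frac{q^{2k}-s^2/N}{2}}\;(\mathbf e_1-\mathbf e_2)\in\mathbb R^N.$$

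This vector has sum $-s$ and norm $q^k$. The concatenation $\mathbf u=(\mathbf p^{\mathrm T},\mathbf g^{\mathrm T})^{\mathrm T}$ is therefore a unit vector with zero sum and last entry $\sqrt h$. By Cauchy–Schwarz, $\big|\sum_{t=1}^{N}u_tu_{t+1}\big|\le\|\mathbf p\|\,\|\mathbf u\|=q^k$. Hence

$$\mathbf A_l\ge\frac{q-q^{2k-1}-q^k}{q^2}\longrightarrow\frac1q\qquad(k\to\infty).$$

For $n>1$, let $\mathbf V$ be block diagonal, with $n-1$ copies of the column $\mathbf w=(1,-1,0)^{\mathrm T}/\sqrt2$ followed by the column $\mathbf u$ constructed above. Then Eq. (1) holds and the last row has squared norm $h$. Because $\mathbf w$ ends in zero, both $\mathbf D_1$ and $\mathbf D_2$ keep the support of each column inside its own block. Consequently $\mathbf A_l$ is diagonal, and its last diagonal entry is the value computed for $n=1$. □

**Remark 2.** The length $\tau$ tends to infinity in these examples. Theorem 3 does not exclude smaller bounds that also depend on $\tau$.

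## 5 Conclusion

The spectral-radius theorem of [Huang *et al.*, 2016] follows from testing the LS solution on a left eigenvector and applying the Cauchy–Schwarz inequality. The same argument replaces its two bounds by $1/\sqrt{1-h}$, which no bound depending only on $n$ and $h$ can improve.
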